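# Reverse Engineering of Temporal Conjunctive Queries Can Be Undecidable over a Fixed Finite Database

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query-by-example (QBE) asks whether some query returns given answers and avoids given non-answers. We study it for finite timestamped relational data and conjunctive queries extended with LTL operators. Our main result is that QBE is undecidable, without any ontology, when the operators are 'sometime in the future', 'sometime in the past' and 'now and always in the past'. This happens over one fixed database with three timestamps, for which it is also undecidable whether a given table is the answer to a query. The proof yields a finite structure on which definability by conjunctive queries with bounded universal quantifiers is undecidable.

We also prove three tight bounds, with timestamps in unary. QBE is coN2ExpTime-complete for strict until, and the upper bound holds under any fixed Horn LTL ontology applied to each tuple separately. It is coNP-complete for strict until and since, and coNExpTime-complete for strict diamonds and boxes in both directions.

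## 1 Introduction

A user who cannot write a query can often say which tuples it should and should not return. The underlying decision problem is called *query-by-example* (QBE), *separability* or *fitting*.

**Given:** finite sets $E^+$ and $E^-$ of examples $(\mathcal D,\boldsymbol a)$, each consisting of a database and a tuple of its elements.

**Problem:** decide whether some query of the chosen language holds in every member of $E^+$ and in no member of $E^-$.

Without time, the problem is coNExpTime-complete for conjunctive queries (CQs) [Willard, 2010; ten Cate and Dalmau, 2015] and coNP-complete for their unions [Barceló and Romero, 2017]. Fortin et al. [2023] studied it for timestamped *propositions* and queries built from $\land$, $\bigcirc$ (next), $\Diamond$ (eventually) and $\mathsf U$ (until). They excluded disjunction, which would let a query simply list the positive examples. As a next step they proposed temporal databases with a full relational component. We take that step by adding predicates and existential quantifiers to their queries, and we also consider past and 'always' operators.

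**Example 1.** A help desk records which agent has each ticket and who is on duty. Agent $p$ is on duty at time 0, and agent $q$ at times 1 and 2. Ticket $a$ is with $p,q$ at times $0,1$ and is closed at 1. Ticket $b$ is with $p,q,q$ and ticket $c$ with $p,p,q$ at times $0,1,2$; both are closed at 2. Write $\mathsf H$ for 'now and always in the past'. Evaluated at 0, each of the queries
$$\big(\exists y\,(\mathit{With}(x,y)\land \mathit{Duty}(y))\big)\ \mathsf U\ \mathit{Closed}(x),$$
$$\Diamond\big(\mathit{Closed}(x)\land \mathsf H\,\exists y\,(\mathit{With}(x,y)\land \mathit{Duty}(y))\big)$$
separates $a$ and $b$ from $c$. ⊣

Since the data is finite, one might expect all such QBE problems to be decidable. The difficulty is that a query may use arbitrarily many variables. For CQs, the product of the positive examples bounds the number needed. A computable bound also exists when unrestricted universal quantifiers are added [Chen et al., 2015]. We show that none need exist when the universal quantifier ranges over the history of the current instant.

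Table 1 summarises our results. The superscript $-$ marks past operators. The operators $\mathsf F,\mathsf P,\mathsf G,\mathsf H$ are the non-strict versions of $\Diamond,\Diamond^-,\Box,\Box^-$, and $\mathsf S$ is since.

| temporal operators | QBE | proved in |
|---|---|---|
| $\Diamond,\Diamond^-,\mathsf H$ | undecidable over a fixed database | Theorem 4 |
| $\mathsf F,\mathsf P,\mathsf G,\mathsf H$ | undecidable over a fixed database | Theorem 4 |
| $\mathsf U$ | coN2ExpTime-complete | Theorem 9 |
| $\mathsf U,\mathsf S$ | coNP-complete | Theorem 15 |
| $\Diamond,\Diamond^-,\Box,\Box^-$ | coNExpTime-complete | Theorem 16 |

*Table 1: Relational temporal QBE without ontologies, with timestamps in unary.*

The undecidability theorem has a consequence outside temporal logic. On a certain finite partially ordered structure, the relations definable with $\land$, $\exists$ and $\forall y\preceq x$ form a non-recursive set (Corollary 8).

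The third row is the relational version of the most expressive language of Fortin et al. It is one exponential harder than the atemporal case, because nesting $\mathsf U$ on the left can repeatedly double the number of examples in play. The upper bound extends to ultimately periodic models, and so to fixed Horn ontologies applied tuple by tuple (Theorem 14).

The complexity of QBE is not monotone in the query language. Our undecidability result needs the boxes to be non-strict: adding the strict box $\Box^-$ to the first row makes the problem decidable.

## 2 Further Related Work

Extremal separating temporal queries are studied by Jung et al. [2024] and Ryzhikov et al. [2026], and separation by LTL formulas of bounded size by Mascle et al. [2023]. These papers concern propositional data. Separability can be undecidable in description logic [Funk et al., 2019], where an ontology supplies infinite models.

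Chen et al. [2015], refining a theorem of Keisler, show that a finite structure $\mathfrak B$ satisfies all $\{\land,\exists,\forall\}$-sentences true in a finite $\mathfrak A$ iff some power of $\mathfrak A$ maps homomorphically onto $\mathfrak B$. The exponent $|A|^{|B|}$ suffices. We also use homomorphisms from powers, but our main proof needs an infinite exponent.

The closest technique is due to Larrauri [2025], who proves meta-problems for promise constraint satisfaction undecidable by encoding tilings in families of polymorphisms. Our coding of a grid point by the sizes of two sets of coordinates follows that idea. What we add is a way for a temporal query to force new coordinates indefinitely.

Our coN2ExpTime lower bound uses the bitwise coding of grids in products of Willard [2010] and ten Cate and Dalmau [2015]. Lemma 11 is a relational counterpart of the simulation criterion for $\mathsf U$-queries of Fortin et al. [2023].

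## 3 Preliminaries

An *interpretation* $\mathcal I$ has a non-empty domain and a set of *facts* $R(\boldsymbol a,s)$, saying that $R(\boldsymbol a)$ holds at time $s\in\mathbb N$. Predicates may be nullary. A *data instance* is an interpretation with a finite domain and finitely many facts. Timestamps are written in unary.

For a set $\Phi$ of temporal operators, *$\Phi$-queries* are built from atoms $R(\boldsymbol x)$ and $x=y$ and the constants $\top,\bot$, using $\land$, $\exists$ and the operators in $\Phi$. Quantifiers range over the domain. Each unary operator comes with a relation $\rho$ on $\mathbb N$. A *diamond* holds at $s$ if its argument holds at some $s'$ with $s\mathrel\rho s'$, and a *box* if it holds at all such $s'$.

| $s\mathrel\rho s'$ | $s'=s+1$ | $s'=s-1$ | $s<s'$ | $s>s'$ | $s\le s'$ | $s\ge s'$ |
|---|---|---|---|---|---|---|
| diamond | $\bigcirc$ | $\bigcirc^-$ | $\Diamond$ | $\Diamond^-$ | $\mathsf F$ | $\mathsf P$ |
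| box | | | $\Box$ | $\Box^-$ | $\mathsf G$ | $\mathsf H$ |

The query $\chi\,\mathsf U\,\psi$ holds at $s$ if $\psi$ holds at some $s'>s$ and $\chi$ holds at all times strictly between them. The operator $\mathsf S$ is its mirror image. Thus $\bigcirc\psi\equiv\bot\,\mathsf U\,\psi$ and $\bigcirc^-\psi\equiv\bot\,\mathsf S\,\psi$.

A *homomorphism* is a map between domains that preserves facts together with their timestamps. All queries are preserved by homomorphisms, so evaluating a query in a data instance gives its certain answers.

An *example set* $E=(E^+,E^-)$ consists of pairs $(\mathcal D,\boldsymbol a)$ whose tuples have a common length. A query $\varphi(\boldsymbol x)$ *separates* $E$ if $\mathcal D,0\models\varphi(\boldsymbol a)$ for all positive examples and for no negative one. $\mathsf{QBE}[\Phi]$ is the problem of deciding whether some $\Phi$-query separates $E$.

Our first lemma serves to prove inseparability. Let $(\mathcal D_i)_{i\in I}$ be data instances with domains $\Delta_i$. The set $I$ is non-empty and may be infinite, but only finitely many of the $\mathcal D_i$ are distinct. Let $\mathcal D$ be a data instance with domain $\Delta$. A *timing* is a bounded function $\tau\colon I\to\mathbb N$. We write $\tau\mathrel\rho\tau'$ if $\tau(i)\mathrel\rho\tau'(i)$ for all $i$.

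**Lemma 2.** *Let $\Phi$ consist of unary operators. Suppose $h\colon\prod_i\Delta_i\to\Delta$ and a map $c$ from timings to $\mathbb N$ satisfy the following conditions.*

- **(at)** *If $R(\boldsymbol f(i),\tau(i))\in\mathcal D_i$ for all $i$, then $R(h(\boldsymbol f),c(\tau))\in\mathcal D$.*
- **(forth)** *If $\rho$ belongs to a diamond in $\Phi$ and $\tau\mathrel\rho\tau'$, then $c(\tau)\mathrel\rho c(\tau')$.*
- **(back)** *If $\rho$ belongs to a box in $\Phi$ and $c(\tau)\mathrel\rho s$, then $s=c(\tau')$ for some $\tau'$ with $\tau\mathrel\rho\tau'$.*

*Then, for every $\Phi$-query $\varphi$, if $\mathcal D_i,\tau(i)\models\varphi(\boldsymbol f(i))$ for all $i$, then $\mathcal D,c(\tau)\models\varphi(h(\boldsymbol f))$.*

*Proof.* We use induction on $\varphi$. Atoms, constants and $\land$ are immediate. For $\exists$, apply $h$ to a function that picks a witness for each $i$. For a diamond, pick a witnessing time $\tau'(i)$ depending only on $(\mathcal D_i,\tau(i),\boldsymbol f(i))$. There are finitely many such triples, so $\tau'$ is a timing and (forth) applies. For a box, (back) gives a timing for each relevant $s$, and the induction hypothesis applies to it. ∎

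For upper bounds we use entailment between pointed interpretations. A *point* $q=(\mathcal I,s,\beta)$ consists of an interpretation with a finite domain, a time and an assignment to a finite set $V$ of variables. A *family* $X=(\mathcal I_i,\tau(i),\alpha_i)_{i\in I}$ consists of finitely many points over the same $V$. For fixed $\Phi$, we write $X\Vdash q$, and say that $X$ *entails* $q$, if every $\Phi$-query over $V$ that holds throughout $X$ holds at $q$. The empty family entails nothing, because of $\bot$. Closure under $\land$ gives:

(†) *Given $X$ and finitely many points, a single query holds throughout $X$ and fails at each of these points that $X$ does not entail.*

Examples are points with time 0. By (†), $E$ is inseparable iff $E^+\Vdash q$ for some $q\in E^-$.

Call $X$ *saturated* if, for every $f$ in the product of its domains, some $x\in V$ satisfies $\alpha_i(x)=f(i)$ for all $i$. Let $X^*$ be the saturated family obtained by adding such a variable $x_f$ for every $f$.

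**Lemma 3.** *For non-empty $X$, we have $X\Vdash q$ iff $X^*\Vdash q^*$ for some extension $q^*$ of $q$ to the new variables.*

*Proof.* The implication from right to left is clear. If no extension is entailed, (†) gives a query that holds throughout $X^*$ and fails at all extensions. Quantifying the new variables existentially shows $X\nVdash q$. ∎

## 4 QBE with Non-Strict Boxes

Call $\Phi\subseteq\{\Diamond,\Diamond^-,\mathsf F,\mathsf P,\mathsf G,\mathsf H\}$ a *tense set* if it contains $\mathsf H$, at least one of $\Diamond,\mathsf F$, and at least one of $\Diamond^-,\mathsf P$.

**Theorem 4.** *There is a data instance $\mathcal D$ with four predicates and timestamps $0,1,2$ such that, for every tense set $\Phi$, the restriction of $\mathsf{QBE}[\Phi]$ to examples over $\mathcal D$ is r.e.-complete. One negative example suffices.*

The set of times at which a subquery holds in a data instance, under a given assignment, is finite or cofinite and can be computed bottom-up. So separability is recursively enumerable. We prove hardness by a reduction from tiling.

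A *tile system* is a finite set $T$ with binary relations $\rightarrow$ and $\uparrow$. A *tiling* of $\mathbb N^2$, or of a square, is a map $\theta$ into $T$ with $\theta(k,l)\rightarrow\theta(k+1,l)$ and $\theta(k,l)\uparrow\theta(k,l+1)$ wherever both sides are defined. It *extends* a word $w=w_0\dots w_m$ if $\theta(k,0)=w_k$ for all $k\le m$.

The standard encoding of a universal Turing machine, with configurations as rows, gives a tile system for which the set of words not extended by any tiling of $\mathbb N^2$ is r.e.-complete. If the tile system is part of the input, this problem is undecidable already for $m=0$. See [Robinson, 1971; van Emde Boas, 1997]. Fix a tile system with the first property.

**The data instance.** The domain of $\mathcal D$ is the disjoint union of
$$A=\{0,1,2,\mathit{off},\mathit{on}\}\qquad\text{and}\qquad B=T\uplus\{u,*\}.$$
No fact mixes elements of $A$ and $B$. On $A$, the following hold at each of the times $0,1,2$:
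$$\mathit{Hor}(0,\mathit{on},1),\quad \mathit{Ver}(0,\mathit{on},2),\quad \mathit{Hor}(a,\mathit{off},a),\quad \mathit{Ver}(a,\mathit{off},a)\qquad(a=0,1,2).$$
The other facts on $A$ are these.

| | time 0 | time 1 | time 2 |
|---|---|---|---|
| $\mathit{Free}$ | $1$ | none | $0$ |
| $\mathit{Pick}$ | $(0,\mathit{off})$, $(1,\mathit{off})$ | $(0,\mathit{off})$ | $(0,\mathit{on})$ |

On $B$, all atoms over the four predicates hold at times $0,1,2$, with the following exceptions for $t\in T$.

- **(B1)** $\mathit{Free}(t)$ fails at times 0 and 1.
- **(B2)** $\mathit{Pick}(t,b)$ fails at time 1 unless $b=u$.
- **(B3)** $\mathit{Hor}(t,u,b)$ always fails unless $b\in T$ and $t\rightarrow b$. Likewise, $\mathit{Ver}(t,u,b)$ always fails unless $b\in T$ and $t\uparrow b$.

**The examples.** For $i\in\mathbb N$, define an assignment $\alpha_i$ to the variables $x_0,x_1,\dots$ and $y_1,y_2,\dots$ by
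$$\alpha_i(x_j)=\begin{cases}1&\text{if } i\le j,\\0&\text{otherwise,}\end{cases}\qquad \alpha_i(y_j)=\begin{cases}\mathit{on}&\text{if } i=j,\\ \mathit{off}&\text{otherwise.}\end{cases}$$
Given $w=w_0\dots w_m$, the example set $E_w$ has answer variables $x_0,\dots,x_m,y_1,\dots,y_m$. Its positive tuples are the restrictions of the $\alpha_i$ to these variables. There are $m+2$ of them, since all $i>m$ give the same tuple. Its negative tuple is $(w_0,\dots,w_m,u,\dots,u)$.

Intuitively, a variable describes a sequence indexed by $i$. A sequence with $k+1$ ones and $l$ twos stands for the grid point $(k,l)$. A sequence that is $\mathit{on}$ at a single index moves this point one step by using up that index. The predicates $\mathit{Free}$ and $\mathit{Pick}$ let a query demand an unused index as often as it likes.

**Lemma 5.** *If no tiling of $\mathbb N^2$ extends $w$, then a $\Phi$-query separates $E_w$.*

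*Proof.* By König's lemma, there is $n>m$ such that no tiling of $[0,n]^2$ extends $w$. Let $\blacklozenge$ be a future diamond of $\Phi$ followed by a past one. Then $\blacklozenge\varphi$ holds, at any time, iff $\varphi$ holds at some time.

Write $z_{k,0}$ for $x_k$, and let $\boldsymbol z$ consist of new variables $z_{k,l}$ with $0\le k\le n$ and $1\le l\le n$. Set
$$\varphi_{2n}=\exists\boldsymbol z\,\Big(\bigwedge_{\substack{1\le k\le n\\0\le l\le n}}\mathit{Hor}(z_{k-1,l},y_k,z_{k,l})\ \land\bigwedge_{\substack{0\le k\le n\\1\le l\le n}}\mathit{Ver}(z_{k,l-1},y_{n+l},z_{k,l})\Big).$$
For $j=2n-1,\dots,m$, set
$$\varphi_j=\blacklozenge\Big(\mathit{Free}(x_j)\land\mathsf H\,\exists y_{j+1}\exists x_{j+1}\big(\mathit{Pick}(x_j,y_{j+1})\land\mathit{Hor}(x_j,y_{j+1},x_{j+1})\land\varphi_{j+1}\big)\Big).$$
The free variables of $\varphi_j$ are among $x_0,\dots,x_j,y_1,\dots,y_j$. We claim that $\varphi_m$ separates $E_w$.

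*Positive examples.* We show by downward induction that $\varphi_j$ holds at times $0,1,2$ under every $\alpha_i$. For $j=2n$, give $z_{k,l}$ the value 1 if $i\le k$, the value 2 if $n<i\le n+l$, and the value 0 otherwise. For $j<2n$ there are two cases.

- If $i\le j$, then $x_j$ has value 1. Witness $\blacklozenge$ at time 0. Then $\mathsf H$ ranges over time 0 only, and $\alpha_i$ supplies the witnesses $\mathit{off}$ and $1$.
- If $i>j$, then $x_j$ has value 0. Witness $\blacklozenge$ at time 2. Both $\alpha_{j+1}$ and $\alpha_{j+2}$ agree with $\alpha_i$ on the free variables of $\varphi_j$. At time 2, use the witnesses $\mathit{on}$ and $1$ given by $\alpha_{j+1}$. At times 0 and 1, use the witnesses $\mathit{off}$ and $0$ given by $\alpha_{j+2}$.

In each case $\varphi_{j+1}$ holds by the induction hypothesis.

*The negative example.* Call an assignment to $x_0,\dots,x_j,y_1,\dots,y_j$ *good* if it extends the negative tuple, maps every $x_k$ into $T$ and maps every $y_k$ to $u$. Suppose $j<2n$ and $\varphi_j$ holds at some time under a good assignment. By (B1), $\blacklozenge$ is witnessed at time 2. So the argument of $\mathsf H$ holds at time 1, with witnesses in $B$. By (B2), $y_{j+1}$ has value $u$, and by (B3), $x_{j+1}$ is a tile. Hence $\varphi_{j+1}$ holds under a good assignment.

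If $\varphi_m$ held in the negative example, $\varphi_{2n}$ would therefore hold under a good assignment. Applying (B3) row by row, the values of the $z_{k,l}$ would be tiles forming a tiling of $[0,n]^2$ that extends $w$. This is a contradiction. ∎

**Lemma 6.** *If a tiling $\theta$ of $\mathbb N^2$ extends $w$, then no $\Phi$-query separates $E_w$.*

*Proof.* We apply Lemma 2 with $I=\mathbb N$ and all $\mathcal D_i=\mathcal D$. For $f\colon\mathbb N\to A\cup B$, set
$$h(f)=\begin{cases}\theta(k,l)&\text{if $f$ is 1 at exactly $k+1$ indices, 2 at exactly $l$, and 0 elsewhere},\\ u&\text{if $f$ is $\mathit{on}$ at exactly one index and $\mathit{off}$ elsewhere},\\ *&\text{otherwise,}\end{cases}$$
where $k,l\in\mathbb N$. For a timing $\tau$, let $N(\tau)$ be the possibly infinite number of indices with $\tau(i)\ge2$, and set
$$c(\tau)=\begin{cases}\min\tau&\text{if }N(\tau)=0,\\ \max\tau-1&\text{if }N(\tau)=1,\\ \max\tau&\text{if }N(\tau)\ge2.\end{cases}$$
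Note that $c(\tau)\le\max\tau$, and that $c$ maps the constant timing $s$ to $s$.

*Condition (forth).* It suffices to treat $\le$ and $<$, since the other two relations are their converses. Let $\tau\le\tau'$, so that $N(\tau)\le N(\tau')$. If $N(\tau)\ge1$ or $N(\tau')=0$, the definition gives $c(\tau)\le c(\tau')$. Otherwise $c(\tau)\le1\le c(\tau')$.

Now let $\tau<\tau'$. If $N(\tau)\ge1$, then $\max\tau<\max\tau'$ and $N(\tau)\le N(\tau')$ give $c(\tau)<c(\tau')$. If $N(\tau)=0$, then $\tau'$ is at least the constant timing $c(\tau)+1$, and monotonicity gives $c(\tau')>c(\tau)$.

*Condition (back).* If $s=c(\tau)$, take $\tau'=\tau$. For $\mathsf H$, let $s<c(\tau)$. If $s=0$, take the constant timing 0. Otherwise $2\le s+1\le\max\tau$. Let $\tau'$ be $s+1$ at one index where $\tau$ is maximal, and 0 elsewhere. Then $\tau'\le\tau$ and $c(\tau')=s$.

For $\mathsf G$, let $s>c(\tau)$. If $N(\tau)=0$, take the constant timing $s$. Otherwise add $s-c(\tau)$ at one index where $\tau$ is maximal, which leaves $N$ unchanged.

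*Condition (at).* Suppose $R(\boldsymbol f(i),\tau(i))\in\mathcal D$ for all $i$. Then $c(\tau)\le\max\tau\le2$ and $h(\boldsymbol f)$ lies in $B$. So we only have to rule out the exceptions (B1)–(B3). In each of them $h(f_1)\in T$. Hence $f_1$ takes its values in $A$, is 1 at some index and is 0 at infinitely many. In particular, all the given facts are facts on $A$.

- If $R=\mathit{Free}$, then $\tau(i)=2$ whenever $f_1(i)=0$. So $c(\tau)=2$.
- Let $R=\mathit{Pick}$ and $c(\tau)=1$. We have $\tau(i)=0$ wherever $f_1(i)=1$, so $\min\tau=0$. Then $c(\tau)=1$ forces $N(\tau)=1$. As $f_2$ is $\mathit{on}$ where $\tau$ is 2 and $\mathit{off}$ elsewhere, $h(f_2)=u$.
- If $R=\mathit{Hor}$ and $h(f_2)=u$, then $f_3$ results from $f_1$ by changing one 0 to 1. So $h(f_1)=\theta(k,l)$ and $h(f_3)=\theta(k+1,l)$ for some $k,l$. For $\mathit{Ver}$, one 0 changes to 2, and $h(f_3)=\theta(k,l+1)$.

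Finally, $h$ maps $(\alpha_i(x_j))_{i\in\mathbb N}$ to $\theta(j,0)=w_j$ for $j\le m$, and it maps $(\alpha_i(y_j))_{i\in\mathbb N}$ to $u$. By Lemma 2 for the constant timing 0, every $\Phi$-query that holds in all positive examples holds in the negative one. ∎

Lemmas 5 and 6 prove Theorem 4. Call a relation on the domain of $\mathcal D$ *$\Phi$-definable* if it is the set of answers at time 0 to some $\Phi$-query.

**Corollary 7.** *Let $\Phi$ be a tense set.*

1. *It is undecidable whether a given relation on the domain of $\mathcal D$ is $\Phi$-definable.*
2. *No computable function of $|E|$ bounds the size of a smallest separating $\Phi$-query, for separable $E$ over $\mathcal D$.*
3. *If the data instance is part of the input, $\mathsf{QBE}[\Phi]$ is undecidable for one answer variable, two positive examples and one negative example.*

*Proof.* (1) An example set over $\mathcal D$ is separable iff one of the finitely many relations that contain its positive tuples and omit its negative ones is definable. (2) Such a bound would make separability decidable by exhaustive search. (3) Lemmas 5 and 6 hold for every tile system; take $m=0$. ∎

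Treating timestamps as domain elements gives an atemporal version, proved in Appendix A.

**Corollary 8.** *There is a finite relational structure, one of whose relations is a partial order $\preceq$, for which it is undecidable whether a given relation is definable from atoms using $\land$, $\exists$ and bounded quantifiers $\forall y\preceq x$.*

## 5 QBE with Until

In this section $\Phi=\{\mathsf U\}$. Both $\bigcirc$ and $\Diamond$ are expressible.

**Theorem 9.** *$\mathsf{QBE}[\mathsf U]$ is coN2ExpTime-complete. Hardness holds for Boolean queries, one negative example and predicates of arity at most three.*

**Lower bound.** Let $I=\{0,1\}^n$, and let $\pi_j\colon I\to\{0,1\}$ be the $j$th projection. We reduce from the following atemporal problem, whose hardness is proved in Appendix B.

**Lemma 10.** *The following problem is N2ExpTime-hard, for a fixed signature $\Sigma$ of arity at most three. Given a finite $\Sigma$-structure $\mathfrak A$ containing $0,1$ and a finite $\Sigma$-structure $\mathfrak B$ with elements $b_1,\dots,b_n$, is there a homomorphism $h\colon\mathfrak A^I\to\mathfrak B$ with $h(\pi_j)=b_j$ for all $j$?*

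Take new unary predicates $\mathit{Bit}_j$ and nullary predicates $\mathit{End}_j$, for $1\le j\le n$. The positive examples are $\mathcal M,\mathcal D_1,\dots,\mathcal D_{n+1}$ and the negative example is $\mathcal N$.

- $\mathcal M$ has the domain of $\mathfrak A$, and the facts of $\mathfrak A$ at all times $\le2n$. It also has $\mathit{Bit}_j(0)$ at all times $<2j$, $\mathit{Bit}_j(1)$ at $2j$, and $\mathit{End}_j$ at $2j+1$.
- $\mathcal N$ has the domain of $\mathfrak B$, and the facts of $\mathfrak B$ at time $n$. It also has $\mathit{Bit}_j(b_j)$ at $j$ and $\mathit{End}_j$ at $j+1$.
- $\mathcal D_k$ has a single element $\bullet$. For $j<k$, it has $\mathit{Bit}_j(\bullet)$ at $j$ and $\mathit{End}_j$ at $j+1$. If $k\le n$, it has $\mathit{End}_k$ at $k$. If $k=n+1$, it has all $\Sigma$-atoms over $\bullet$ at time $n$.

We show that this example set is separable iff no $h$ as in Lemma 10 exists.

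($\Leftarrow$) Let $\varphi_n(y_1,\dots,y_n)$ be the conjunction of the facts of $\mathfrak A^I$, with $y_j$ in place of $\pi_j$ and all other elements existentially quantified. It holds in $\mathfrak A$ for every $\sigma\in I$, by projection to the coordinate $\sigma$. It fails in $\mathfrak B$ for $b_1,\dots,b_n$, as $h$ does not exist. Set
$$\varphi_{j-1}=\big(\exists y_j\,(\mathit{Bit}_j(y_j)\land\varphi_j)\big)\ \mathsf U\ \mathit{End}_j.$$
By downward induction, $\varphi_j$ holds in $\mathcal M$ at all times $\le2j$, for all values of its variables in $\{0,1\}$. Similarly, $\varphi_j$ holds in $\mathcal D_k$ at time $j$ for $j=k-1,\dots,0$. In $\mathcal N$, if $\varphi_{j-1}(b_1,\dots,b_{j-1})$ holds at $j-1$, then $\varphi_j(b_1,\dots,b_j)$ holds at $j$. So $\varphi_0$ fails in $\mathcal N$ at 0 and separates the examples.

($\Rightarrow$) We begin with an observation. Suppose a $\mathsf U$-query holds at time $s$ in an instance that has no facts after $s$ and only nullary facts at $s$. Then the query is equivalent to a conjunction of equalities and some of those nullary atoms. This follows by induction on the query. Such conjunctions are closed under $\land$ and $\exists$, up to equivalence. In a query $\chi\,\mathsf U\,\psi$ true at $s$, the argument $\psi$ holds after the last fact. So $\psi$ is equivalent to a conjunction of equalities, and $\chi\,\mathsf U\,\psi\equiv\psi$.

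Now suppose $h$ exists. Put $\tau_0(\sigma)=0$ and $\tau_j(\sigma)=2j-1+\sigma_j$ for $j\ge1$. We prove the following for all $0\le j\le n$, all queries $\varphi$ and all tuples $\boldsymbol f$ in $\mathfrak A^I$. The case $j=0$ gives inseparability.

> If $\mathcal M,\tau_j(\sigma)\models\varphi(\boldsymbol f(\sigma))$ for all $\sigma\in I$, and $\mathcal D_k,j\models\varphi(\bullet,\dots,\bullet)$ for all $k>j$, then $\mathcal N,j\models\varphi(h(\boldsymbol f))$.

We use induction on $\varphi$. Equalities, constants, $\land$ and $\exists$ are handled as in Lemma 2. A relational atom true in $\mathcal D_{j+1}$ at $j$ is of one of three kinds.

- It is $\mathit{End}_{j-1}$, which holds in $\mathcal N$ at $j$.
- It is $\mathit{Bit}_j(f)$. Its truth in $\mathcal M$ gives $f=\pi_j$, so $h(f)=b_j$.
- It is a $\Sigma$-atom and $j=n$. Then we use that $h$ is a homomorphism.

Let $\varphi=\chi\,\mathsf U\,\psi$. The only facts of $\mathcal D_{j+1}$ after time $j$ are $\mathit{End}_j$ and $\mathit{End}_{j+1}$ at $j+1$, whichever of these predicates exist. By the observation, $\psi$ is equivalent to a conjunction of equalities and some of these two atoms. The equalities hold for every $\boldsymbol f(\sigma)$, hence for $h(\boldsymbol f)$.

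If $\mathit{End}_{j+1}$ is not a conjunct, then $\psi$ holds in $\mathcal N$ at $j+1$ and we are done. Otherwise $j<n$, and $\psi$ is witnessed in $\mathcal M$ at $2j+3$. So $\mathit{End}_j$ is not a conjunct, and $\chi(\boldsymbol f(\sigma))$ holds in $\mathcal M$ at $\tau_{j+1}(\sigma)\in\{2j+1,2j+2\}$. In each $\mathcal D_k$ with $k>j+1$, the witness is at $j+2$, so $\chi$ holds at $j+1$. By the induction hypothesis, $\chi(h(\boldsymbol f))$ holds in $\mathcal N$ at $j+1$. As $\psi(h(\boldsymbol f))$ holds there at $j+2$, the claim follows.

**Upper bound.** We work with a class of interpretations that also covers Horn ontologies. For $K,p\ge1$, a *$(K,p)$-lasso* is an interpretation with a finite domain that has the same facts at $s$ and $s+p$ for all $s\ge K$. The truth values of $\mathsf U$-queries then have the same periodicity. Hence the nearest witness of a true $\mathsf U$-formula is at most $K+p$ steps ahead. Below, all points lie in $(K,p)$-lassos.

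Let $X=(\mathcal I_i,\tau(i),\alpha_i)_{i\in I}$ and $\delta\colon I\to[1,K+p]$. The family $X+\delta$ advances the $i$th point by $\delta(i)$. The family $X^{<\delta}$ consists of the skipped points $(\mathcal I_i,\tau(i)+k,\alpha_i)$ with $0<k<\delta(i)$. The point $q+d$ is $q$ advanced by $d$.

**Lemma 11.** *Let $X$ be non-empty and saturated. Then $X\Vdash q$ iff*

- *(a) every atom over $V$ that holds throughout $X$ holds at $q$, and*
- *(b) for every $\delta$ there is $d\in[1,K+p]$ such that $X+\delta\Vdash q+d$ and $X^{<\delta}\Vdash q+k$ for all $0<k<d$.*

*Proof.* Let $X\Vdash q$. Then (a) is clear. For (b), apply (†) to the points $q+1,\dots,q+(K+p)$. This gives a query $\psi$ for the family $X+\delta$ and a query $\chi$ for $X^{<\delta}$. The query $\chi\,\mathsf U\,\psi$ holds throughout $X$, hence at $q$. The distance $d$ to its nearest witness is as required.

Conversely, assume (a) and (b). We show by induction on size that queries true throughout $X$ hold at $q$. Atoms, constants and $\land$ are immediate. If $\exists y\,\varphi$ holds throughout $X$, then by saturation so does $\varphi$ with some $x\in V$ substituted for $y$, and the induction hypothesis applies. For $\chi\,\mathsf U\,\psi$, apply (b) to the distances $\delta$ of the nearest witnesses. ∎

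The family $X^{<\delta}$ can be larger than $X$ and need not be saturated, so Lemma 11 alone does not give a terminating procedure on lassos. In the periodic part, however, growth can be avoided. There $\bigcirc^{p-1}$ acts as a step backwards, which lets us break a long jump into unit steps.

Fix a saturated $X$ and a point $q=(\mathcal I,s,\beta)$. A *state* is a triple $(J,\nu,r)$ with $\emptyset\ne J\subseteq I$, $\nu\colon J\to\mathbb Z_p$ and $r\in\mathbb Z_p$. It represents the family $(\mathcal I_i,K+\nu(i),\alpha_i)_{i\in J}$ and the point $(\mathcal I,K+r,\beta)$. It is *valid* if this family entails this point. Let $1_L$ be the indicator function of $L$.

**Lemma 12.** *The valid states form the largest set $Z$ in which every $(J,\nu,r)$ satisfies condition (a) of Lemma 11 and*

- *(b1) $(J,\nu+1,r+1)\in Z$;*
- *(b2) for every non-empty $L\subseteq J$, there is $d\in[0,p)$ such that $(J,\nu+1_L,r+d)\in Z$ and $(L,\nu|_L,r+k)\in Z$ for all $0\le k<d$.*

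The proof is in Appendix B.

**Proposition 13.** *For examples that are $(K,p)$-lassos, given by their facts before time $K+p$ with $K,p$ in unary, separability by $\mathsf U$-queries is in coN2ExpTime.*

*Proof.* To verify inseparability, guess $q\in E^-$ and check $E^+\Vdash q$ recursively. A call for $X\Vdash q$ rejects if $X$ is empty. Otherwise it passes to $X^*$ and guesses $q^*$ as in Lemma 3. At recursion depth less than $K$, it checks (a), guesses $d$ for each $\delta$, and makes the calls required by (b). Each level advances all times by at least one. So at depth $K$ all points are in the periodic part, and the call computes the greatest fixed point of Lemma 12.

Every family has at most $|E^+|(K+p)^K$ members, which is exponential. So the numbers of variables, atoms, maps $\delta$ and states are at most doubly exponential. As the recursion has depth $K$, so is the total running time. ∎

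A data instance is a $(K,1)$-lasso for any $K\ge1$ above its timestamps. This completes the proof of Theorem 9.

## 6 QBE with Until and Horn Ontologies

An $\mathit{LTL}^{\Box\bigcirc}_{\mathit{horn}}$-ontology $\mathcal O$ is a finite set of axioms $C_1\land\dots\land C_k\to C_{k+1}$, where $C::=R\mid\bot\mid\Box C\mid\bigcirc C$. We read it *tuplewise*: the predicates in an axiom have the same arity, and the axiom must hold of every tuple at all times. For example, $R\to\bigcirc R$ says that $R$-facts persist. A query holds in an example under $\mathcal O$ if it holds in all models of $\mathcal O$ and the data instance.

**Theorem 14.** *Separability by $\mathsf U$-queries under tuplewise $\mathit{LTL}^{\Box\bigcirc}_{\mathit{horn}}$-ontologies is decidable. For each fixed ontology, it is in coN2ExpTime.*

*Proof.* We use the following propositional facts [Artale et al., 2021; Fortin et al., 2023, Section 5 and Proposition 9]. Data with maximal timestamp $m$ that is consistent with $\mathcal O$ has a least model. From time $m+2^{|\mathcal O|}$ on, this model has a period of at most $2^{2|\mathcal O|}$. Consistency and the truth of an atom at a given time in the least model are decidable, in polynomial time for fixed $\mathcal O$.

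The facts about one tuple form a propositional data instance, and different tuples do not interact. An inconsistent positive example can be deleted, and an inconsistent negative one makes $E$ inseparable. For each remaining example, combine the least models of all tuples over its domain. The result is a model that maps homomorphically into every model, so it gives the certain answers.

All these models are $(K,p)$-lassos for $K=m+2^{|\mathcal O|}$ and $p=(2^{2|\mathcal O|})!$, where $m$ is the maximal timestamp in $E$. They are computable, in polynomial time for fixed $\mathcal O$. Now apply Proposition 13. ∎

## 7 QBE with Since or Strict Boxes

We return to the ontology-free case. Strict past operators can count the distance to time 0, and in the following two cases this makes QBE easier.

**Theorem 15.** *Let $\Phi$ contain $\mathsf U$ and $\mathsf S$. Then $E$ is separable iff no positive example has a homomorphism to a negative one that preserves the answer tuple. Hence $\mathsf{QBE}[\Phi]$ is coNP-complete.*

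*Proof.* Such a homomorphism prevents separation. Suppose there is none. Describe each positive example by the conjunction of the formulas $\bigcirc^sR(\boldsymbol a)$ for its facts $R(\boldsymbol a,s)$. Treat its elements as existentially quantified variables, and equate the answer variables with the answer tuple. The disjunction of these descriptions separates $E$.

It remains to express disjunction at time 0. For queries $\varphi,\psi$, let
$$\gamma=\bigcirc^-\big((\bigcirc^-\varphi)\ \mathsf U\ \bigcirc^-\bigcirc^-\top\big).$$
The query $\gamma$ always holds at time 2, and it holds at time 1 iff $\varphi$ holds at 0. So $(\bigcirc^-\psi)\,\mathsf U\,\gamma$ holds at 0 iff $\varphi$ or $\psi$ does.

The complexity follows because the existence of a homomorphism is NP-complete, even when all timestamps are 0. ∎

**Theorem 16.** *If $\Phi$ is a set of the unary operators of Section 3 containing $\Diamond$, $\Diamond^-$ and $\Box^-$, then $\mathsf{QBE}[\Phi]$ is coNExpTime-complete.*

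*Proof.* Let $q=(\mathcal D,\boldsymbol b)$ be a negative example. We claim that $E^+\Vdash q$ iff, for some non-empty $J\subseteq E^+$, there is a map $h$ on the product of the domains in $J$ that sends the product of their answer tuples to $\boldsymbol b$ and satisfies (at) with $c=\min$.

Suppose $J$ and $h$ exist. The map $\min$ satisfies (forth) for all six relations. It also satisfies (back): take the constant timing $s$ for past boxes, and $\tau+(s-\min\tau)$ for future ones. Lemma 2 gives $E^+\Vdash q$.

Conversely, take a minimal $J\subseteq E^+$ with $J\Vdash q$. Take $q^*$ from Lemma 3 and let $h(f)$ be its value at $x_f$. Since equalities are queries, $h$ sends the product of the answer tuples to $\boldsymbol b$.

To check (at), let $\eta$ be an atom over the $x_f$ that holds at time $\tau(i)$ in each $i\in J$, and let $m=\min\tau$. By minimality of $J$, some query $\gamma$ holds in all $i\in J$ with $\tau(i)>m$ and fails at $q$. The query $\gamma_0=\Diamond\Diamond^-(\Box^-\bot\land\gamma)$ says, at any time, that $\gamma$ holds at 0. So
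$$\Diamond\Diamond^-\big(\eta\land(\Diamond^-)^m\top\land(\Box^-)^{m+1}\gamma_0\big)$$
says that $\eta$ holds at some time $s\ge m$, where $s=m$ unless $\gamma$ holds at 0. This is true throughout $J^*$, hence at $q^*$. As $\gamma$ fails there, $\eta$ holds in $\mathcal D$ at $m$. This proves the claim.

We can guess $J$ and $h$ and check (at) in exponential time. When all timestamps are 0, the criterion amounts to a homomorphism from the product of $E^+$ to $q$. Deciding whether a product of given finite structures maps homomorphically to another is NExpTime-hard [Willard, 2010; ten Cate and Dalmau, 2015]. ∎

## 8 Conclusions

Adding a relational component changes temporal QBE substantially. With diamonds in both directions and a non-strict past box, the problem is undecidable over a single finite database. With strict until it remains decidable, also under tuplewise Horn ontologies, but it is exponentially harder than for CQs.

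We have not classified all sets of operators. In particular, our results do not cover $\{\mathsf F,\mathsf H\}$ or $\{\mathsf U,\Box^-\}$. The lower bound for until uses unboundedly many positive examples and predicates, and we leave open whether either can be bounded. The exact combined complexity under Horn ontologies is also open.

# Appendix: Proofs

## A Proofs for Section 4

**Proof of Corollary 8.** Add three elements $\underline0\prec\underline1\prec\underline2$ to the domain $\Delta$ of $\mathcal D$. Each element of $\Delta$ is comparable only with itself. For each predicate $R$ of $\mathcal D$, let $R'$ consist of the tuples $(\boldsymbol a,\underline s)$ with $R(\boldsymbol a,s)\in\mathcal D$, together with the tuple $(*,\dots,*)$. We show that the tuples of $E_w$ are separable over this structure iff no tiling of $\mathbb N^2$ extends $w$. Undecidability of definability then follows as in Corollary 7(1).

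Suppose no tiling extends $w$. Translate the query of Lemma 5 by replacing $\blacklozenge$ with $\exists v$ and $\mathsf H$ with $\forall v'\preceq v$, using fresh variables, and giving each atom the innermost time variable as its last argument. The witnesses in the positive examples are unchanged. In the negative example, $\mathit{Free}'(t,v)$ with $t\in T$ forces $v=\underline2$, and the argument proceeds with $v'=\underline1$.

Suppose a tiling extends $w$. Extend the map $h$ of Lemma 6 to sequences over the new domain. A *time sequence* $(\underline{\tau(i)})_{i\in\mathbb N}$ is sent to $\underline{c(\tau)}$. A *mixed* sequence, with values both inside and outside $\Delta$, is sent to $*$. We check three properties.

- The map $h$ preserves each $R'$. If the last argument is a time sequence, this is (at). Otherwise all arguments have the value $*$ at some index, and all are sent to $*$.
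- The map $h$ preserves $\preceq$. If $f\preceq g$ pointwise, then $f$ and $g$ are both time sequences, are both mixed, or are equal. The first case is covered by (forth).
- If $b\preceq h(f)$, then $b=h(g)$ for some $g\preceq f$. For a time sequence, this is (back) for $\mathsf H$. Otherwise $b=h(f)$, and we take $g=f$.

By induction as in Lemma 2, a formula true of $\boldsymbol f(i)$ for all $i$ is true of $h(\boldsymbol f)$. So no formula separates the tuples of $E_w$. ∎

## B Proofs for Section 5

**Proof of Lemma 10.** Given a tile system, a tile $t_0$ and $n\ge1$ in unary, it is N2ExpTime-hard to decide whether $[0,2^{2^n})^2$ has a tiling with $t_0$ at the origin. This is the usual encoding of time-bounded computations, with the input built into the tiles [van Emde Boas, 1997].

For bit strings of equal length, let $\mathrm{cmp}(\cdot,\cdot)$ be $\mathit{lo}$, $\mathit{eq}$ or $\mathit{hi}$ according as the first is lexicographically smaller than, equal to or greater than the second. The domain of $\mathfrak A$ is $\{0,1\}\uplus\{\mathit{lo},\mathit{eq},\mathit{hi}\}\uplus\{0,1\}^2$. Its relations are as follows.

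- $\mathit{Root}=\{\mathit{eq}\}$, $\mathit{Cell}=\{0,1\}^2$ and $\mathit{Origin}=\{(0,0)\}$ are unary.
- For $d\in\{0,1\}$, $\mathit{Ref}_d$ consists of the triples $(\mathit{lo},v,\mathit{lo})$, $(\mathit{hi},v,\mathit{hi})$ and $(\mathit{eq},v,\mathrm{cmp}(v,d))$, for $v\in\{0,1\}$.
- $\mathit{Right}$ consists of $((1,v),\mathit{lo},(0,v))$, $((0,v),\mathit{eq},(1,v))$ and $((v',v),\mathit{hi},(v',v))$, for $v,v'\in\{0,1\}$. The relation $\mathit{Up}$ is the same with the two components of each pair exchanged.

View $I$, ordered lexicographically, as the bit positions from least to most significant. The functions $I\to\{0,1\}^2$ then code exactly the points of the square.

For a bit string $\xi$ of length $j\le n$, define the *marker* $m_\xi(\sigma)=\mathrm{cmp}(\sigma_1\dots\sigma_j,\xi)$. Distinct strings have distinct markers, and the marker of the empty string is constantly $\mathit{eq}$. In $\mathfrak A^I$ we have:

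1. For $|\xi|=j<n$, $\mathit{Ref}_d(m_\xi,\pi_{j+1},g)$ holds iff $g=m_{\xi d}$.
2. $\mathit{Right}(f,m_\xi,g)$ holds for some $\xi$ of length $n$ iff $f$ and $g$ code points $(k,l)$ and $(k+1,l)$. Here $\xi$ is the position of the lowest zero of $k$. The analogous statement holds for $\mathit{Up}$.

The domain of $\mathfrak B$ is $T\uplus\{b_1,\dots,b_n,e_0,\dots,e_n,*\}$. Put $\mathit{Root}=\{e_0\}$, $\mathit{Cell}=T$ and $\mathit{Origin}=\{t_0\}$. Each $\mathit{Ref}_d$ contains all triples except the $(e_j,b_{j+1},e)$ with $j<n$ and $e\ne e_{j+1}$. The relation $\mathit{Right}$ contains all triples except the $(t,e_n,t')$ for tiles $t,t'$ that violate $t\rightarrow t'$. The relation $\mathit{Up}$ is defined likewise from $\uparrow$.

Let $h$ be a homomorphism with $h(\pi_j)=b_j$. By $\mathit{Root}$ and (1), $h(m_\xi)=e_{|\xi|}$ for all $\xi$. By $\mathit{Cell}$, $\mathit{Origin}$ and (2), $h$ tiles the square with $t_0$ at the origin.

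Conversely, given such a tiling, send each code of a point to its tile, $\pi_j$ to $b_j$, $m_\xi$ to $e_{|\xi|}$, and everything else to $*$. This preserves the unary relations. By (1) and (2), no triple in a relation of $\mathfrak A^I$ is sent to an excluded triple. ∎

**Proof of Lemma 12.** We first show that the set of valid states satisfies the conditions. Condition (a) is clear, and (b1) follows by using $\bigcirc$.

For (b2), let $(J,\nu,r)$ be valid. Apply (†) to the $p$ points $(\mathcal I,K+r',\beta)$ with $r'\in\mathbb Z_p$. This gives a query $\psi$ for the family $(J,\nu+1_L)$ and a query $\chi$ for the family $(L,\nu|_L)$. At any time $s\ge K$, periodicity makes $\bigcirc^{p-1}(\chi\,\mathsf U\,\psi)$ equivalent to the statement

> for some $d\ge0$, $\psi$ holds at $s+d$ and $\chi$ holds at $s,\dots,s+d-1$.

This statement is true throughout $(J,\nu)$, with $d=1$ on $L$ and $d=0$ elsewhere. So it is true at $(\mathcal I,K+r,\beta)$. The least $d$ there is smaller than $p$ and is as required.

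Conversely, let $Z$ satisfy the conditions. We show by induction on query size, for all states in $Z$ at once, that a query true throughout the family of a state holds at its point. Non-empty subfamilies and time shifts of a saturated family are saturated. So all cases other than $\mathsf U$ are as in Lemma 11.

Suppose $\chi\,\mathsf U\,\psi$ holds throughout the family of $(J,\nu,r)\in Z$, with witnesses at distances $\delta(i)\ge1$. For $1\le l\le\max\delta$, put $\nu_l(i)=\nu(i)+\min(l,\delta(i))$. We construct integers $d_l\ge1$ such that $(J,\nu_l,r+d_l)\in Z$ and $\chi$ holds at $(\mathcal I,K+r+k,\beta)$ for all $0<k<d_l$.

By (b1), we can take $d_1=1$. For $l<\max\delta$, let $L=\{i\in J\mid\delta(i)>l\}$. Then $\chi$ holds throughout $(L,\nu_l|_L)$, and $\nu_{l+1}=\nu_l+1_L$. Apply (b2) to the state $(J,\nu_l,r+d_l)$ and the set $L$ to obtain $d$, and put $d_{l+1}=d_l+d$. The induction hypothesis for $\chi$, applied to the states $(L,\nu_l|_L,r+d_l+k)$ with $0\le k<d$, gives $\chi$ at the newly skipped times.

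For $l=\max\delta$, the query $\psi$ holds throughout $(J,\nu_l)$. By the induction hypothesis, it holds at $(\mathcal I,K+r+d_l,\beta)$. Hence $\chi\,\mathsf U\,\psi$ holds at $(\mathcal I,K+r,\beta)$. ∎
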